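# Maximum Classes from Matroids: Exact Embeddings of Random, Sparse and Algebraic Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzmin and Warmuth asked whether every concept class of VC dimension $d$ is contained in a maximum class of dimension $O(d)$. This is known to fail in the worst case. We show that it holds for large random classes, with the best possible constant. If $N$ concepts on $n$ points are drawn uniformly and $\log N/\log n\to\infty$, then with high probability they lie in a maximum class of dimension $(1+o(1))d$. The proof builds maximum classes from arbitrary matroids. The same construction embeds every binary linear code with no increase in dimension, and it embeds every class in which any $s+1$ concepts share at most $t$ points ($s\ge1$) in dimension $t+2s-1$. For an arbitrary finite class we obtain a maximum class of dimension $O(\log N+\log n)$ such that each given concept is the union of two of its concepts. Both terms in this bound are needed.

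**Keywords:** maximum classes, VC dimension, compression schemes, matroids, sign rank

## 1. Introduction

Take the parity functions on $\{0,1\}^d$. There are $2^d$ of them, on a domain of size $n=2^d$, and their VC dimension is $d$. Sauer's lemma allows a class of this dimension to have $\binom{n}{\le d}$ concepts, and a class that reaches the bound is called *maximum*. Can we add concepts to the parities until the bound is reached, without raising the dimension?

The question comes from sample compression. Maximum classes have labeled compression schemes of size $d$ (Floyd and Warmuth, 1995). Kuzmin and Warmuth (2007) introduced tight unlabeled schemes for them, which pair the concepts with the sets of at most $d$ points. Chalopin et al. (2022) found an error in the existence proof and gave a new proof. Since a scheme for a class also serves its subclasses, Kuzmin and Warmuth asked in their Open Problem 9.2 whether every class lies in a maximum class whose dimension is larger by at most a constant factor.

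Write $\mathrm{emb}(C)$ for the least VC dimension of a maximum class that contains $C$. Rubinstein et al. (2014) found classes of dimension $d$ with $\mathrm{emb}(C)=2d$. Chase et al. (2024) answered the question in the negative, with classes for which $\mathrm{emb}(C)$ is exponential in $d$.

Much less is known about when an embedding does exist. The standard method represents the class by halfspaces, because linear arrangements in general position are maximum (Floyd, 1989; Ben-David and Litman, 1998). For a typical class this gives almost nothing. Already $n$ random concepts on $n$ points need halfspaces of dimension $\Omega(n)$ (Alon et al., 1985), although their VC dimension is at most $\log_2 n$.

In this paper we replace halfspaces by matroids. In the simplest case the construction is as follows. Order the domain, and let a set $T$ of points represent the concept

$$c_T(x)=[\,x\text{ is spanned by the points of }T\text{ that precede it}\,]\ \oplus\ [\,x\in T\,].$$

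For every matroid and every $d$, the concepts with $|T|\le d$ form a maximum class. This class contains all flats of rank at most $d$ (see Figure 1.1). In particular, the question about parities has a positive answer.

| $T$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | flat |
|---|---|---|---|---|---|
| $\emptyset$ | 0 | 0 | 0 | 0 | yes |
| $\{x_1\}$ | 1 | 0 | 1 | 0 | yes |
| $\{x_2\}$ | 0 | 1 | 0 | 0 | yes |
| $\{x_3\}$ | 0 | 0 | 1 | 0 | |
| $\{x_4\}$ | 0 | 0 | 0 | 1 | yes |
| $\{x_1,x_2\}$ | 1 | 1 | 1 | 1 | yes |
| $\{x_1,x_3\}$ | 1 | 0 | 0 | 0 | |
| $\{x_1,x_4\}$ | 1 | 0 | 1 | 1 | |
| $\{x_2,x_3\}$ | 0 | 1 | 1 | 1 | |
| $\{x_2,x_4\}$ | 0 | 1 | 0 | 1 | |
| $\{x_3,x_4\}$ | 0 | 0 | 1 | 1 | |

*Figure 1.1: The maximum class of dimension 2 for the vectors $x_1=x_3=10$, $x_2=01$, $x_4=11$ over $\mathbb F_2$.*

The matroid need not come from vectors. It can be tailored to a given class, and this leads to our main results.

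- **Sparse classes.** If any $s+1$ concepts share at most $t$ points, where $s\ge1$, then $\mathrm{emb}(C)\le t+2s-1$ (Theorem 6.2). This is optimal up to a constant factor.
- **Random classes.** Draw $N$ concepts on $n$ points uniformly and independently. If $\log N/\log n\to\infty$, then $\mathrm{emb}(C)=(1+o(1))\,\mathrm{VCdim}(C)$ with high probability. If only $N\ge n\to\infty$, the ratio is at most $7+o(1)$ (Theorem 6.4).
- **Algebraic classes.** Over any field, Boolean combinations of $k$ zero sets of functions from an $m$-dimensional space embed in a dimension that depends only on $k$ and $m$ (Corollary 4.3).
- **Arbitrary classes.** For any $N$ concepts on $n\ge2$ points there is a maximum class of dimension $O(\log N+\log n)$ such that each given concept is the disjoint union of two of its concepts (Theorem 8.1).

These results concern embeddings. They do not improve the general compression bound $O(d^2\log^2 d)$ of Cai et al. (2026). We also do not know whether one concept can replace the two in Theorem 8.1.

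**Outline of the paper.** Section 2 fixes notation. Section 3 gives the construction, and Section 4 applies it to linear and algebraic classes. Section 5 relates it to earlier constructions. Section 6 builds the matroids for sparse and random classes, and Section 7 collects further consequences. Section 8 treats arbitrary classes, and Section 9 lists open problems.

## 2. Definitions

A *concept* on a domain $X$ is a map $X\to\{0,1\}$, which we identify with the set of points it labels 1. A *class* is a set of concepts on a common domain. Restriction to $A\subseteq X$ is written $c|A$ and $C|A$. A *sample* of $c$ is its restriction to a finite set.

A finite set $A$ is *shattered* if $C|A$ has $2^{|A|}$ elements, and $\mathrm{VCdim}(C)$ is the largest size of a shattered set. If $\mathrm{VCdim}(C)\le d$, then $C|A$ has at most $\binom{|A|}{\le d}=\sum_{i\le d}\binom{|A|}{i}$ elements (Sauer, 1972). A class of VC dimension $d$ is *maximum* if equality holds for every finite $A$.

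Following Kuzmin and Warmuth (2007), a *representation mapping* for such a class is a bijection $r$ from the concepts to the sets of at most $d$ points, such that distinct concepts $c,c'$ differ somewhere on $r(c)\cup r(c')$.

The *dual VC dimension* is the VC dimension with the roles of points and concepts exchanged. For lower bounds we use the following special case of a theorem of Chase et al. (2024).

**Fact 2.1** *A finite maximum class of VC dimension $d$ has dual VC dimension at most $2d+1$.*

A *matroid* on $X$ is a family of finite sets, called *independent*, that contains $\emptyset$, is closed under subsets, and satisfies augmentation: if $I,I'$ are independent and $|I|<|I'|$, then $I\cup\{x\}$ is independent for some $x\in I'\setminus I$.

The *span* of an independent set $I$ consists of $I$ and all $x$ for which $I\cup\{x\}$ is dependent. A *flat* is a set that contains the span of each of its independent subsets. The *rank* of a set is the largest size of an independent subset. Spans are flats, and so are intersections of flats. We need one more standard property (Oxley, 2011). For independent sets $I$ and $I'$,

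$$I\subseteq\mathrm{span}(I')\quad\Longrightarrow\quad \mathrm{span}(I)\subseteq\mathrm{span}(I')\ \text{ and }\ |I|\le|I'|.\tag{1}$$

In the *free* matroid every finite set is independent and is its own span.

The domain may be infinite unless we specify its size. We fix a well-order on it and write $T_{<x}$ for the set of points of $T$ that precede $x$.

## 3. Maximum Classes from Lists of Matroids

**Main definition:** A *list* consists of matroids $M_1,\dots,M_p$ on $X$ and functions $g_1,\dots,g_{p+1}:X\to\{0,1\}$. Choose a flat $G_j$ of $M_j$ for each $j\le p$, and put $G_{p+1}=\emptyset$. These flats define the *list concept*

$$c(x)=g_j(x),\qquad\text{where $j$ is the first index with }x\notin G_j.$$

Its *weight* is the sum of the ranks of $G_1,\dots,G_p$.

For $p=1$, $g_1=0$ and $g_2=1$, the list concepts are the flats of $M_1$.

Fix a list, let $M_{p+1}$ be the free matroid, and write $\mathrm{span}_j$ for the span in $M_j$. The algorithm in Figure 3.1 divides a finite set into layers.

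> **Layering Algorithm**
>
> Input: a finite set $T\subseteq X$.
>
> Output: a partition of $T$ into layers $B_1(T),\dots,B_{p+1}(T)$.
>
> Start with empty layers. Take the points $x\in T$ in increasing order, and add each to the first layer $B_j$ for which $x\notin\mathrm{span}_j(B_j)$.

*Figure 3.1: The Layering Algorithm.*

The last layer accepts every new point, and each layer $B_j$ stays independent in $M_j$. For any $x\in X$, whether or not it lies in $T$, define

$$\ell_T(x)=\min\{j: x\notin\mathrm{span}_j(B_j(T_{<x}))\},\qquad c_T(x)=g_{\ell_T(x)}(x)\oplus[x\in T].$$

Thus $\ell_T(x)$ is the layer that $x$ would enter. We put $C_d=\{c_T:|T|\le d\}$.

**Theorem 3.1** *For every list and every integer $d\ge0$, the class $C_d$ is maximum of VC dimension $\min\{d,|X|\}$, and $c_T\mapsto T$ is a representation mapping for it. The class contains every list concept of weight at most $d$.*

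We prove this in three lemmas. The first shows that $C_d$ has enough concepts.

**Lemma 3.2** *If $T\ne T'$, then $c_T$ and $c_{T'}$ differ at the first point of the symmetric difference of $T$ and $T'$.*

**Proof** At this point $x$ we have $T_{<x}=T'_{<x}$, and so $\ell_T(x)=\ell_{T'}(x)$. Exactly one of the two sets contains $x$. ∎

The second lemma bounds the dimension.

**Lemma 3.3** *Let $A$ and $T$ be finite. If $c_T|A=c_A|A$, then $|A|\le|T|$.*

**Proof** Run the Layering Algorithm on $A$ and $T$ side by side, taking the points of $A\cup T$ in increasing order. Call the current layers $A_j$ and $T_j$. We claim that at all times

$$A_j\subseteq\mathrm{span}_j(T_j)\qquad\text{for all }j.\tag{2}$$

This holds at the start. Enlarging a layer of $T$ preserves it by (1). So consider a point $x\in A$, and let $j=\ell_A(x)$ be the layer of $A$ that it enters.

For $i<j$ we have $x\in\mathrm{span}_i(A_i)\subseteq\mathrm{span}_i(T_i)$, by (1) and (2). Hence $\ell_T(x)\ge j$, and there are two cases.

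- If $\ell_T(x)>j$, then $x$ already lies in $\mathrm{span}_j(T_j)$.
- If $\ell_T(x)=j$, then $c_T(x)=c_A(x)=g_j(x)\oplus1$ forces $x\in T$. So $x$ enters $T_j$ in the same step.

In both cases (2) is preserved. At the end (1) gives $|A_j|\le|T_j|$, and we sum over $j$. ∎

**Lemma 3.4** *Every list concept $c$ of weight at most $d$ equals $c_T$ for some $T$ with $|T|\le d$.*

**Proof** Start with $T=\emptyset$. While $c_T\ne c$, add to $T$ the first point $x$ where the two differ. Adding a point that follows all of $T$ flips $c_T$ at that point and changes nothing before it. So, by induction, the points are added in increasing order.

We claim that $B_j(T)\subseteq G_j$ for all $j$ throughout. Suppose this holds before $x$ is added, and let $j=\ell_T(x)$. For $i<j$ we have $x\in\mathrm{span}_i(B_i(T))\subseteq G_i$, since $G_i$ is a flat. If $x\notin G_j$, then $c(x)=g_j(x)=c_T(x)$, contrary to the choice of $x$. Hence $x\in G_j$, which proves the claim.

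The layers are independent, so $|T|$ never exceeds the weight of $c$. The process therefore stops after at most $d$ steps. ∎

**Proof of Theorem 3.1** If $|A|=d+1$, then by Lemma 3.3 the labeling $c_A|A$ does not occur in $C_d$. So $\mathrm{VCdim}(C_d)\le d$.

For any finite $A$, the concepts $c_T$ with $T\subseteq A$ and $|T|\le d$ have distinct restrictions to $A$, by Lemma 3.2. There are $\binom{|A|}{\le d}$ of them, so Sauer's bound is attained and $C_d$ is maximum of the stated dimension. Lemma 3.2 also shows that $c_T\mapsto T$ is a representation mapping. The last assertion is Lemma 3.4. ∎

### 3.1 Compressing in One Pass

The compression scheme for $C_d$ is explicit. Given a sample, start with $T=\emptyset$, read the sample points in increasing order, and add a point to $T$ whenever $c_T$ mislabels it. The final $c_T$ is consistent with the sample. If the sample comes from $c_{T'}\in C_d$, then $c_{T'}|T=c_T|T$, and Lemma 3.3 gives $|T|\le|T'|\le d$.

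## 4. Linear and Algebraic Classes

For flats the embedding costs nothing.

**Corollary 4.1** *Let $C$ be the class of flats of rank at most $d$ in a matroid of rank at least $d$, or let $C$ be a binary linear code of dimension $d$. Then $\mathrm{emb}(C)=\mathrm{VCdim}(C)=d$.*

**Proof** For flats, Theorem 3.1 gives $\mathrm{emb}(C)\le d$. An independent set $I$ of size $d$ is shattered, because $\mathrm{span}(I')\cap I=I'$ for all $I'\subseteq I$.

For a code, take the matroid of the columns of a generator matrix. It has rank $d$, and the zero set of each codeword is a flat. Apply Theorem 3.1 with $p=1$, $g_1=1$ and $g_2=0$. Any $d$ independent columns are shattered by the code. ∎

Longer lists handle Boolean combinations. The next proof uses the familiar way of writing a Boolean function as a nested difference of monotone functions.

**Lemma 4.2** *Suppose that every union of at most $k$ concepts of $C$, including the empty union, is a flat of a matroid of rank $r$. Then the class of all Boolean combinations of $k$ concepts of $C$ lies in a maximum class of dimension at most $(k+1)r$.*

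**Proof** Let $c(x)=\varphi(z(x))$, where $z(x)=(c_1(x),\dots,c_k(x))$. For $z\in\{0,1\}^k$, let $\mathrm{alt}(z)$ be the largest $j\ge0$ for which there is a chain $z^1<\dots<z^j\le z$ on which $\varphi$ takes the values $1,0,1,\dots$ in turn. This function is monotone and at most $k+1$. Also $\varphi(z)=\mathrm{alt}(z)\bmod2$, since otherwise $z$ would extend a longest chain.

The set $G_j=\{x:\mathrm{alt}(z(x))\ge j\}$ is a monotone combination of $c_1,\dots,c_k$. It is therefore an intersection of unions of these concepts, and so a flat. Hence $c$ is a list concept for $k+1$ copies of the matroid and the constant functions $g_j=(j-1)\bmod2$. This list does not depend on $c$, and the weight is at most $(k+1)r$. ∎

**Corollary 4.3** *Let $V$ be an $m$-dimensional space of functions from $X$ to a field. The Boolean combinations of $k$ zero sets of functions in $V$ lie in a maximum class of dimension at most $(k+1)\binom{m+k}{k}$.*

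**Proof** Let $W$ be spanned by the products of at most $k$ functions of $V$, including the empty product 1. Its dimension is at most $\binom{m+k}{k}$. Call a set of points independent if their evaluation functionals on $W$ are linearly independent. The zero set of any function in $W$ is a flat of this matroid, and a union of zero sets is the zero set of the product. Apply Lemma 4.2. ∎

## 5. Comparison with Earlier Constructions

Two classical maximum classes are cases of Theorem 3.1. For $p=0$, the class $C_d$ is the Hamming ball of radius $d$ around $g_1$. For $d$ copies of the uniform matroid of rank one, with $g_j=(j-1)\bmod2$, the label of $x$ is the parity of the number of points of $T$ up to $x$. On a finite domain and for even $d$, this gives the unions of $d/2$ intervals.

The closest precedent we know is due to Alon et al. (2016). They order each line of a projective plane and show that the intervals of the lines form a maximum class of dimension 2. This embeds the lines of one family of matroids of rank three. Corollary 4.1 applies to every matroid and every rank.

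The procedure of Section 3.1 is related to the algorithms of Helmbold et al. (1990) for learning nested differences of intersection-closed classes. What matroids add is the size inequality in (1). It makes the number of stored points a bound on the VC dimension of the whole hypothesis class.

Rubinstein and Rubinstein (2022) embed every intersection-closed class of dimension $d$ in an *extremal* class of dimension at most $11d$. An extremal class is one whose number of concepts equals its number of shattered sets. Their theorem applies to the intersection closures of the sparse classes considered next. It does not give a maximum class, because an extremal class need not shatter all small sets.

## 6. Constructing the Matroid for a Given Class

We now start from a class with no algebraic structure and look for a matroid of small rank in which its concepts are flats.

A *capacity system* is a family of sets $F_i\subseteq X$ with integers $f_i\ge0$. A finite set $I$ is *feasible* if $|I\cap F_i|\le f_i$ for all $i$. The following lemma is a variant of the construction of matroids from submodular functions (Edmonds, 1970).

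**Lemma 6.1** *Suppose that for all $i,j$ there is a $k$ such that $F_k\supseteq F_i\cup F_j$ and*

$$|I\cap F_i\cap F_j|\le f_i+f_j-f_k\qquad\text{for all feasible }I.\tag{3}$$

*Then the feasible sets form a matroid. A set $G$ is a flat of it provided that*

$$|I\cap G\cap F_i|<f_i\qquad\text{for all feasible $I$ and all $i$ with }F_i\not\subseteq G.\tag{4}$$

**Proof** The feasible sets include $\emptyset$ and are closed under subsets. Fix a feasible $I$, and call $i$ *tight* if $|I\cap F_i|=f_i$. A point $x\notin I$ can be added to $I$ unless it lies in $F_i$ for some tight $i$.

If $i$ and $j$ are tight and $k$ is as in (3), then

$$|I\cap F_k|\ge|I\cap F_i|+|I\cap F_j|-|I\cap F_i\cap F_j|\ge f_k,$$

so $k$ is tight as well.

Now let $I'$ be feasible with $|I'|>|I|$, and suppose that no point of $I'\setminus I$ can be added to $I$. Repeating the previous step finitely often gives a tight $k$ with $I'\setminus I\subseteq F_k$. Then

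$$|I'|=|I'\cap F_k|+|I'\setminus F_k|\le f_k+|I\setminus F_k|=|I|,$$

a contradiction. This proves augmentation.

Finally, let $I\subseteq G$ be feasible and let $x\notin G$. If $x\in F_i$, then $F_i\not\subseteq G$, and (4) shows that $i$ is not tight. So $x$ is not in the span of $I$, and $G$ is a flat. ∎

We give the intersection of $j$ concepts the capacity $R-j$. Counts of this kind define transversal matroids and underlie the constructions of Hrushovski (1993). Imposed for all $j$, they would force $R$ to be as large as the number of concepts. We impose them only for $j\le s$. The proof needs them up to $j=2s$, and in the remaining range they hold automatically.

**Theorem 6.2** *Let $s\ge1$ and $t\ge0$ be integers. Let $C$ be an indexed family of concepts in which any $s+1$ members with distinct indices have at most $t$ common points. Then*

$$\mathrm{emb}(C)\le t+2s-1.$$

**Proof** Put $R=t+2s$. For a set $J$ of indices let $F_J=\bigcap_{j\in J}c_j$, with $F_\emptyset=X$. The capacity system consists of the sets $F_J$ with $|J|\le s$, and $f_J=R-|J|$.

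Every feasible $I$ satisfies

$$|I\cap F_J|\le R-|J|\qquad\text{whenever }|J|\le2s.\tag{5}$$

For $|J|\le s$ this is feasibility. For $s<|J|\le2s$ it holds because $|F_J|\le t\le R-|J|$.

Let $|J|,|J'|\le s$. Then $F_{J\cap J'}\supseteq F_J\cup F_{J'}$, and (5) gives

$$|I\cap F_J\cap F_{J'}|\le R-|J\cup J'|=f_J+f_{J'}-f_{J\cap J'}.$$

This is (3), so the feasible sets form a matroid.

Fix a concept $c_j$. If $|J|\le s$ and $F_J\not\subseteq c_j$, then $j\notin J$. Since $|J|+1\le2s$, we may apply (5) to $J\cup\{j\}$ and obtain $|I\cap c_j\cap F_J|\le f_J-1$. This is (4), so $c_j$ is a flat. Its rank is at most $f_{\{j\}}=R-1$, and Theorem 3.1 completes the proof. ∎

Both parameters are needed. The sets of size at most $t+1$ satisfy the hypothesis for every $s$ and have VC dimension $t+1$, so the bound is exact for $s=1$. Any family of $s$ concepts satisfies the hypothesis vacuously. If all $2^s$ membership patterns occur, then Fact 2.1 gives $\mathrm{emb}(C)\ge(s-1)/2$.

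Random classes satisfy the hypothesis with small parameters. For the rest of this section let $0<q\le1/2$ and $N,n\ge1/q$, and put

$$a=\log_{1/q}N,\qquad b=\log_{1/q}n.$$

Note that $a,b\ge1$.

**Lemma 6.3** *Let $c_1,\dots,c_N$ be random subsets of an $n$-point domain. Suppose that for all sets $J$ of indices and $Y$ of points,*

$$\Pr[\,Y\subseteq c_j\text{ for all }j\in J\,]\le q^{|J||Y|}.$$

*Then with probability at least $1-q^{ab}$ these sets lie in a maximum class of dimension at most $a+2b+4\sqrt{ab}$.*

**Proof** Put $\sigma=\lceil b+\sqrt{ab}\,\rceil\ge2$ and $\tau=\lceil a+2\sqrt{ab}\,\rceil$. The probability that some $\sigma$ of the sets have $\tau$ common points is at most

$$N^\sigma n^\tau q^{\sigma\tau}=q^{(\sigma-b)(\tau-a)-ab}\le q^{ab}.$$

Otherwise Theorem 6.2 applies with $s=\sigma-1\le b+\sqrt{ab}$ and $t=\tau-1\le a+2\sqrt{ab}$. ∎

**Theorem 6.4** *Let $C$ consist of the rows of an $N\times n$ table whose entries are independent and equal to 1 with probability $q$. With probability at least $1-2^{1-a}$,*

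$$\min\{n,\ a-\log_2a-2\}\ \le\ \mathrm{VCdim}(C)\ \le\ \mathrm{emb}(C)\ \le\ \min\{n,\ a+2b+4\sqrt{ab}\}.$$

*In particular, the following hold with probability tending to one.*

1. *If $\log N/\log n\to\infty$, then $\mathrm{emb}(C)=(1+o(1))\,\mathrm{VCdim}(C)$.*
2. *If $N\ge n$ and $a\to\infty$, then $\mathrm{emb}(C)\le(7+o(1))\,\mathrm{VCdim}(C)$.*

**Proof** The full cube is maximum, so $\mathrm{emb}(C)\le n$. By Lemma 6.3, the other upper bound fails with probability at most $q^{ab}\le2^{-a}$.

For the lower bound let $k=\min\{n,\lfloor a-\log_2a-1\rfloor\}$. We may assume $k\ge1$. A row realizes a given labeling of the first $k$ points with probability at least $q^k$. Moreover,

$$Nq^k=(1/q)^{a-k}\ge2^{\log_2a+1}=2a.$$

So these points fail to be shattered with probability at most $2^ke^{-2a}\le2^{-a}$.

In case 1 we have $b/a\to0$, and hence $a\to\infty$. In case 2 we have $b\le a$. Both conclusions follow by comparing the two bounds. ∎

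Some lower bound on $N$ is necessary. If $q=1/2$ and $N\le\frac12\log_2n$, then with high probability all $2^N$ membership patterns occur. Fact 2.1 then gives $\mathrm{emb}(C)\ge(N-1)/2$, whereas $\mathrm{VCdim}(C)\le\log_2N$.

## 7. Further Consequences

The *height* of a class is the largest $h$ for which there are points $x_1,\dots,x_h$ and concepts $c_1,\dots,c_h$ with $x_i\notin c_i$, and with $x_j\in c_i$ for all $j>i$. Finite height is the chain condition that defines *equations* in model theory (Pillay and Srour, 1984).

The next result extends Corollary 4.3 to this setting. The exponential capacities follow the idea of Dilworth's embedding of finite lattices into geometric lattices (Crawley and Dilworth, 1973).

**Theorem 7.1** *A class $C$ of finite height $h$ has $\mathrm{emb}(C)\le2^h-1$. The Boolean combinations of $k$ of its concepts lie in a maximum class whose dimension is bounded by a function of $h$ and $k$.*

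**Proof** Let $\mathcal L$ consist of $X$ and all intersections of concepts. Consider a chain $F_0\supsetneq\dots\supsetneq F_m$ in $\mathcal L$. Choose $x_i\in F_{i-1}\setminus F_i$ and a concept $c_i\supseteq F_i$ that misses $x_i$. These points and concepts show that $m\le h$.

Let $e(F)\le h$ be the largest number of steps in a chain from $X$ down to $F$, and give $F\in\mathcal L$ the capacity $f(F)=2^h-2^{e(F)}$.

For comparable sets, (3) holds with the larger set as $F_k$. For incomparable $F$ and $F'$ we have $e(F\cap F')>\max\{e(F),e(F')\}$. Therefore

$$f(F\cap F')\le2^h-2^{e(F)}-2^{e(F')}<f(F)+f(F')-f(X),$$

and (3) holds with $F_k=X$.

Since $f$ is strictly increasing on $\mathcal L$, every member of $\mathcal L$ satisfies (4). So all concepts are flats of a matroid of rank at most $f(X)=2^h-1$, and Theorem 3.1 applies.

For the second claim, by Lemma 4.2 and the matroid just built, it suffices to bound the height of the class of unions of at most $k$ concepts. Take points $x_i$ and unions $U_i$ that witness height $m$. Color each pair $i<j$ by the position of a concept in $U_i$ that contains $x_j$. If $h+2$ indices had all their pairs of one color, then the first $h+1$ of them would witness height $h+1$ for $C$. By Ramsey's theorem, $m$ is bounded in terms of $h$ and $k$. ∎

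Our classes also show how far a maximum class can be from a linear arrangement. The *sign rank* of a class is the least dimension of a space of real functions whose strict sign patterns include all its concepts.

Alon et al. (2016) found maximum classes of dimension 2 on $n$ points with sign rank $\Omega(\sqrt n/\log n)$. They also proved that an $n\times n$ table of fixed VC dimension $d\ge2$ has sign rank $O(n^{1-1/d})$. Their counting method, combined with Theorem 6.2, gives an exponent $1-O(1/d)$ within maximum classes.

**Corollary 7.2** *For every $k\ge2$ and all large $n$, some maximum class on $n$ points has VC dimension at most $3k-4$ and sign rank $\Omega(n^{1-2/(k+1)}/\log n)$.*

**Proof** Fill an $n\times n$ table independently, with ones of probability $\frac12n^{-2/(k+1)}$. Put $w=n^{2-2/(k+1)}$. The expected number of ones is $w/2$. The expected number of $k\times k$ all-one subtables is at most $2^{-k^2}w$. Erasing a one from each such subtable shows that some table has at least $w/4$ ones and no such subtable.

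Erasing further ones gives at least $2^{w/4}$ tables, and Theorem 6.2 applies to each with $s=t=k-1$. Only $2^{O(rn\log n)}$ tables of size $n\times n$ have sign rank at most $r$ (Alon et al., 2016). So one of ours has sign rank $\Omega(w/(n\log n))$, and so does any class containing its rows. ∎

## 8. Discussion of Arbitrary Classes

In an arbitrary class many concepts may share many points, and then Theorem 6.2 says little. Cutting each concept into two random parts removes this difficulty.

**Theorem 8.1** *Let $C$ be any class of $N\ge1$ concepts on $n\ge2$ points. There is a maximum class $M$ on the same domain with*

$$\mathrm{VCdim}(M)\le3\log_2(2N)+4\log_2n$$

*such that every concept of $C$ is the disjoint union of two concepts of $M$. If $\mathrm{VCdim}(C)=d\ge1$, this bound is $O(d\log n)$.*

**Proof** For each concept $c$ and each point of $c$, toss an independent fair coin to place the point in the first or the second part of $c$. This gives $2N$ random sets.

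Consider a collection $J$ of these sets and a nonempty set $Y$ of points. If $J$ includes both parts of one concept, then its members have no common point. Otherwise the relevant coin tosses are independent, and all members contain $Y$ with probability at most $2^{-|J||Y|}$.

So Lemma 6.3 applies with $q=1/2$, $a=\log_2(2N)$ and $b=\log_2n$. With positive probability the parts lie in a maximum class of dimension at most $a+2b+4\sqrt{ab}\le3a+4b$. The last claim follows from Sauer's lemma. ∎

**Lemma 8.2** *In Theorem 8.1, some classes require dimension $\Omega(\log N)$ although $\log n=\log\log N$. Others require dimension $\Omega(\log n)$ although $\log N=\log\log n$.*

**Proof** Let $D=\mathrm{VCdim}(M)$. We use the entropy estimate $\binom{u}{\le u/10}<2^{u/2}$ for $u\ge1$.

First let $C$ be the full cube on $m$ points, so $N=2^m$ and $n=m$. Counting pairs of concepts of $M$ gives $2^m\le\binom{m}{\le D}^2$. Hence $D>m/10$.

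Next let $C$ have $m$ concepts on $2^m$ points, with one point for each membership pattern. The at most $2m$ parts of these concepts must distinguish all the points. By Fact 2.1 and Sauer's lemma for the dual class, $2^m\le\binom{2m}{\le2D+1}$. Hence $2D+1>m/5$. ∎

Theorem 8.1 reduces the general embedding problem, up to polylogarithmic bounds, to a question about maximum classes alone. Suppose that the pairwise unions from a finite maximum class of dimension $D$ always lie in a maximum class of dimension polynomial in $D$. Then every finite class would embed in dimension polynomial in $\log N+\log n$.

## 9. Conclusions and Open Problems

Every list of matroids gives a nested sequence of maximum classes with explicit representation mappings. This gives a positive answer to the embedding question of Kuzmin and Warmuth for large random classes, with constant $1+o(1)$ when the number of concepts is superpolynomial in the domain size. For binary linear codes and the flats of a matroid, the constant is exactly 1.

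The main question left open is whether the union in Theorem 8.1 can be avoided.

**Open Problem 9.1.** *Is $\mathrm{emb}(C)$ bounded by a polynomial in $\log N+\log n$ for every class of $N$ concepts on $n$ points?*

Our proof of Theorem 7.1 loses an exponential factor, and it does not apply to classes with long chains.

**Open Problem 9.2.** *Does every class of height $h$ have $\mathrm{emb}(C)=O(h)$? Does every intersection-closed class of VC dimension $d$ have $\mathrm{emb}(C)=O(d)$?*
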